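# Studentized processes of $U$-statistics beyond the normal law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a functional limit theorem for jackknife-Studentized $U$-statistics of any order whose kernel has only a moment of some order $p>1$. The kernel is assumed to be bounded below and of rank at most two. It and the density of the observations are assumed to be definable in the o-minimal structure $\mathbb R_{\rm an,exp}$, as are functions built from algebraic operations, exponentials and logarithms. No domain of attraction is assumed. The exponent of the rate of convergence is explicit, the Studentized limit law is continuous, and subsampling gives asymptotically exact confidence intervals. For arbitrary kernels and distributions, we show that the Studentized process indexed by subsamples converges, with no atom at zero, if and only if the unstudentized one has a non-degenerate limit under a regularly varying normalization.

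## 1 Introduction and Background

Let $X_1,X_2,\ldots$ be i.i.d. with law $F$, and let $h$ be a symmetric measurable kernel of order $m\ge1$. Write $[n]=\{1,\ldots,n\}$ and $X_J=(X_j)_{j\in J}$. For a finite set $I$ of at least $m$ indices put
$$U(I)=\binom{|I|}{m}^{-1}\sum_{J\subset I,\ |J|=m}h(X_J),\qquad U_n=U([n]).$$
For integrable $h$, let
$$\theta=\mathbb Eh(X_1,\ldots,X_m),\qquad g_k(x_1,\ldots,x_k)=\mathbb Eh(x_1,\ldots,x_k,X_{k+1},\ldots,X_m).$$
The *rank* $r$ of $h$ is the least $k$ for which $g_k$ is not a.s. constant. The jackknife standard error $s_n$ and the *Studentized process* $T_n$ are given by
$$s_n^2=\frac{n-1}{n}\sum_{i=1}^n\big(U([n]\setminus\{i\})-U_n\big)^2,\qquad T_n(t)=\frac{U_{\lfloor nt\rfloor}-\theta}{s_n}.$$
Ratios with zero denominator are set to zero, as is $T_n(t)$ for $nt<m$. The spaces $D[a,b]$ carry the Skorokhod $J_1$ topology.

Arvesen [2] proved that $T_n(1)$ is asymptotically normal when $r=1$ and $\mathbb Eh^2<\infty$. Building on Giné, Götze and Mason [13] and Csörgő, Szyszkowicz and Wang [7], Nasari [21] removed the second moment.

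**Theorem A.** *If $\mathbb E|h|^{5/3}<\infty$ and $g_1(X_1)$ is in the domain of attraction of the normal law, then $tT_n(t)\to_d W(t)$ on $D[0,1]$, where $W$ is a standard Wiener process.*

**Remark 1.** We have used the scaling that follows from Corollary 1 of [21]. The definition of the Studentized process printed there omits a factor $n^{-1/2}$.

The purpose of Theorem A is to give confidence intervals for $\theta$ when $F$ is unknown and the variance may be infinite. For the sample mean this can be done far beyond the normal law. The following result is due to Logan, Mallows, Rice and Shepp [19] and Chistyakov and Götze [5], and its functional part to Csörgő and Hu [6].

**Theorem B.** *Let $m=1$, $h(x)=x$, and let $X_1$ be non-degenerate with $\mathbb E|X_1|^p<\infty$ for some $p>1$. Then $T_n(1)$ converges in distribution if and only if $X_1$ is attracted to a stable, possibly normal, law. In that case $tT_n(t)$ converges on $D[0,1]$ to a stable Lévy process divided by the square root of its quadratic variation on $[0,1]$.*

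Romano and Wolf [25] turned such limits into confidence intervals by subsampling.

For $m\ge2$ and infinite variance, the Studentized limit theorems known to us have Gaussian limits. This includes the recent Berry–Esseen bound of Jing, Liu, Wang and Zhou [17] under $5/3$ kernel moments. Without Studentization, non-normal limits are known when a particular mechanism is imposed: the first projection dominates [16], the large kernel values come from disjoint pairs [8, 12], or the kernel is a product [3].

Below $4/3$ moments none of these need occur. Several Hoeffding components can have the same size, and large kernel values can share observations. It is then unclear whether a limit law exists, and whether the jackknife measures the right scale.

We show that the jackknife has the right scale in every functional domain of attraction, as defined below. We then show that for a large class of kernels and densities given by formulas, membership in such a domain is automatic.

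## 2 Statement of the results

**Definition.** A set or function is *definable* if it is definable with real parameters in $\mathbb R_{\rm an,exp}$, the real field expanded by $\exp$ and the restricted analytic functions (cf. [9, 10]).

This class contains everything obtained from polynomials, real powers, $\exp$, $\log$ and analytic functions on compact boxes by finitely many arithmetic operations, compositions and case distinctions. The normal, gamma, beta, lognormal, Pareto and Student densities are definable, as are their finite mixtures.

Put
$$\alpha_k=\min\big(2,\ \sup\{q:\mathbb E|g_k|^q<\infty\}\big).$$

**Main Theorem.** *Suppose that*

(a) *$F$ has a definable density on $\mathbb R^d$, and $h$ is definable, bounded below and of rank $r\le2$, with $\mathbb E|h|^p<\infty$ for some $p>1$.*

*Then, as $n\to\infty$:*

(b) *$b_n=\mathbb E|U_n-\theta|$ is regularly varying with index $-H$, where*
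$$H=\min_{r\le k\le m}k\,(1-1/\alpha_k)>0;$$

(c) *there are a process $Y$ and a random variable $V>0$ such that, for every $0<\delta<1$,*
$$\Big(\frac{U_{\lfloor nt\rfloor}-\theta}{b_n},\ \frac{s_n}{b_n}\Big)\to_d\big(Y(t),V\big)\quad\text{on }D[\delta,1]\times\mathbb R;$$
*if $H<1$, in particular if $r=1$, then $tT_n(t)\to_d tY(t)/V$ on $D[0,1]$;*

(d) *the limit $Y(1)/V$ of $T_n(1)$ has a continuous distribution function.*

Neither $H$ nor the limit needs to be known in order to use this result. Choose integers $l=l_n\to\infty$ with $l/n\to0$, and take $\lfloor n/l\rfloor$ disjoint blocks $I\subset[n]$ of size $l$. Let $s(I)$ be the jackknife standard error computed from block $I$. Let $\hat G_n$ be the empirical distribution function of the numbers $(U(I)-U_n)/s(I)$, and $\hat G_n^{-1}$ its quantile function.

**Corollary 1.** *Under (a), for every $0<\alpha<1$,*
$$\mathbb P\Big(U_n-s_n\hat G_n^{-1}(1-\tfrac\alpha2)\le\theta\le U_n-s_n\hat G_n^{-1}(\tfrac\alpha2)\Big)\to1-\alpha.$$

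The Main Theorem rests on two results. In the first, $F$ and $h$ are arbitrary and $\theta$ is any real number.

Let $\mathcal A$ be the class of nonempty finite unions of bounded intervals $(a,b]\subset(0,\infty)$. For $A\in\mathcal A$ put
$$I_n(A)=\{i:i/n\in A\},\qquad T_n(A)=\frac{U(I_n(A))-\theta}{s_n}.$$

**Definition.** *Condition* (F) holds if, for some regularly varying sequence $b_n>0$, the finite-dimensional distributions of
$$Y_n(A)=\frac{U(I_n(A))-\theta}{b_n},\qquad A\in\mathcal A,$$
converge to those of a process $Y$. We denote the index of $b_n$ by $-H$ and write $Y(t)=Y((0,t])$. The $U$-statistic is *attracted* if (F) holds and $Y(1)$ is not a.s. constant.

**Theorem 1.** *The following statements are equivalent:*

(a) *the $U$-statistic is attracted;*

(b) *the finite-dimensional distributions of $\{T_n(A)\}$ converge, and the limit law of $T_n(1)$ has no atom at zero.*

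*If they hold, then $(Y_n((0,t]),s_n/b_n)\to_d(Y(t),V)$ on $D[\delta,1]\times\mathbb R$ for every $0<\delta<1$. Here $V>0$ a.s., and $Y(1)/V$ has a continuous distribution function. If also $H>0$, the conclusion of Corollary 1 holds.*

**Theorem 2.** *Under assumption (a) of the Main Theorem, its part (b) holds, and the $U$-statistic is attracted with $b_n=\mathbb E|U_n-\theta|$.*

**Remark 2.** Under the hypotheses of Theorem A, the projection approximation recalled in [21] gives (F) with $Y(A)=mW(A)/|A|$. Here $|A|$ is the length of $A$ and $W(A)=\int_AdW$. Formula (6) below then gives $V=m$, so Theorem 1 contains Theorem A.

**Remark 3.** Already for the sample mean, neither definability nor $p>1$ can be dropped. For the density proportional to $x^{-5/2}(2+\sin\log x)$ on $(1,\infty)$, $T_n(1)$ has no limit law by Theorem B. For the density proportional to $(x\log x)^{-2}$ on $(e,\infty)$, truncation at $n/\log^2n$ shows that $T_n(1)\to_P-\infty$.

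**Remark 4.** Kernels of rank at least three, and kernels unbounded in both directions, are covered by Theorem 1 only. We do not obtain a closed form for the limit. The coverage in Corollary 1 is for each fixed $F$.

## 3 Proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $n$. We first prove Theorem 1. Assume (F), and put $B_n=\binom nm b_n$, $\beta=m-H$,
$$S(I)=\sum_{J\subset I,\,|J|=m}(h(X_J)-\theta),\qquad Q(I)=\sum_{i\in I}\big(S(I)-S(I\setminus\{i\})\big)^2.$$
Then $Z_n(A)=S(I_n(A))/B_n$ converges in finite-dimensional distributions to $Z(A)=|A|^mY(A)$. The differences in $Q(I)$ add up to $mS(I)$, whence
$$s_n^2=\frac{n-1}{n}\binom{n-1}{m}^{-2}\Big(Q([n])-\frac{m^2}{n}S([n])^2\Big).\tag{1}$$

Let $\tau_1,\ldots,\tau_n$ be independent and uniform on $(0,1]$, independent of the observations. Write $\mathbb E_\tau$ for expectation over them alone. For $A\subset(0,1]$ of length $\lambda$, set $\tilde Z_n(A)=S(\{i\le n:\tau_i\in A\})/B_n$. Expanding the indicators around their mean gives the orthogonal decomposition
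$$\tilde Z_n(A)=\sum_{J\subset[n],\,|J|\le m}\lambda^{m-|J|}z_J\prod_{j\in J}(\mathbf 1_A(\tau_j)-\lambda),\tag{2}$$
where $z_J=B_n^{-1}\sum_{J\subset I\subset[n],\,|I|=m}(h(X_I)-\theta)$. Put $\Sigma_n=\sum_Jz_J^2$. Note that $z_\emptyset=Z_n((0,1])$ and $\sum_iz_i^2=Q([n])/B_n^2$.

We use a randomization device of Giné and Zinn [14]. A polynomial $f$ of degree at most $D$ in independent fair Bernoulli variables satisfies $\mathbb Ef^4\le9^D(\mathbb Ef^2)^2$ (Bonami's lemma, cf. [22]). By the Paley–Zygmund inequality,
$$\mathbb P\big(f^2\ge\tfrac12\mathbb Ef^2\big)\ge9^{-D}/4.\tag{3}$$
Thus, if polynomials $f_n$ of bounded degree in the variables $\mathbf 1\{\tau_i\le1/2\}$, with coefficients depending on the data, are $O_P(1)$ or $o_P(1)$, then so is $\mathbb E_\tau f_n^2$.

**Proposition 1.** *Under (F), $\Sigma_n=O_P(1)$, and $Y_n((0,t])$ is tight on $D[\delta,1]$. If $|I_n|\asymp n$ and $|I_n\triangle I_n'|=o(n)$, then $S(I_n)-S(I_n')=o_P(B_n)$.*

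***Proof of Proposition 1.*** The variable $\tilde Z_n((0,1/2])$ has the law of $S([\nu])/B_n$, with $\nu$ an independent binomial$(n,1/2)$ variable. It is tight by the uniform convergence theorem for regular variation [4]. By (2) its conditional second moment is $4^{-m}\Sigma_n$. Hence (3) gives $\Sigma_n=O_P(1)$.

Let $\mathcal F_N$ consist of the events invariant under permutations of the first $N$ observations. Conditioning on $\mathcal F_N$ is a finite average and requires no integrability. Given $\mathcal F_N$, the sequence $(U_l)_{m\le l\le N}$ is a reverse martingale. Put $\Gamma_N(l)=\mathbb E((U_l-\theta)^2\mid\mathcal F_N)$. Writing a variance as half a mean squared difference, we get
$$\Gamma_N(l-1)-\Gamma_N(l)=\mathbb E\big((U_{l-1}-U_l)^2\mid\mathcal F_N\big)=\frac{m^2}{2l(l-1)}\mathbb E(\tilde U_l^2\mid\mathcal F_N).$$
Here $\tilde U_l$ is the $U$-statistic with kernel $h(X_1,\cdot)-h(X_2,\cdot)$ based on $X_3,\ldots,X_l$. By Jensen's inequality the right side is nonincreasing in $l$. So $\Gamma_N$ is nonincreasing and convex, and Doob's inequality yields, for $1\le k\le N-l$,
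$$\mathbb E\Big(\max_{j\le k}(U_{N-j}-U_N)^2\ \Big|\ \mathcal F_N\Big)\le\frac{4k}{N-l}\,\Gamma_N(l).\tag{4}$$

Take $l=\lfloor\delta n/2\rfloor$, and let $\nu$ now be binomial$(n,\delta/4)$. For large $n$,
$$\Sigma_n\ge\mathbb E_\tau\tilde Z_n((0,\delta/4])^2\ge\sum_{\delta n/8\le j\le l}\mathbb P(\nu=j)\binom jm^2\frac{\Gamma_n(j)}{B_n^2}\ge c\,\frac{\Gamma_n(l)}{b_n^2}.$$
Given $\mathcal F_n$, the sequence $(\Gamma_N(l))_{l\le N\le n}$ is a nonnegative reverse martingale. Therefore
$$\max_{l\le N\le n}(U_N-\theta)^2\le\max_{l\le N\le n}\Gamma_N(l)=O_P(b_n^2).\tag{5}$$

By (4) and (5), if $k=o(n)$ and $N\in[\lfloor\delta n\rfloor,n]$ is a reverse stopping time, then $\max_{j\le k}|U_{N-j}-U_N|=o_P(b_n)$. Together with (5), this is Aldous's tightness criterion [1] for the time-reversed process. It also shows that the oscillations near both ends of $[\delta,1]$ vanish, so tightness survives reversal of time.

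For the last assertion, compare both sets with their union, relabel the observations, and apply (4) and (5) at the sample size $|I_n\cup I_n'|$. ∎

The next result plays the part of Raikov's theorem.

**Proposition 2.** *Assume (F), and let $D_a=((a-1)/K,a/K]$. The limit in probability*
$$V^2=\lim_{K\to\infty}\sum_{a=1}^K\big(Z((0,1])-Z((0,1]\setminus D_a)\big)^2\tag{6}$$
*exists. Both $Q([n])/B_n^2$ and $s_n^2/b_n^2$ converge in distribution to $V^2$, jointly with the finite-dimensional distributions of $Z_n$.*

***Proof of Proposition 2.*** Put $\eta_i^a=\mathbf 1_{D_a}(\tau_i)-1/K$. By (2),
$$z_\emptyset-\tilde Z_n((0,1]\setminus D_a)=\sum_iz_i\eta_i^a+e_a,\qquad\mathbb E_\tau e_a^2\le m^2K^{-2}\Sigma_n.$$
Moreover,
$$\sum_a\Big(\sum_iz_i\eta^a_i\Big)^2=\sum_{i,j}z_iz_j\big(\mathbf 1\{\tau_i,\tau_j\text{ lie in the same }D_a\}-1/K\big).$$
This has conditional mean $(1-1/K)\sum z_i^2$. Distinct unordered pairs are uncorrelated, so its conditional variance is at most $2K^{-1}(\sum z_i^2)^2$. By the Cauchy–Schwarz inequality, with $C$ independent of $K$,
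$$\mathbb E_\tau\Big|\sum_a\big(z_\emptyset-\tilde Z_n((0,1]\setminus D_a)\big)^2-\frac{Q([n])}{B_n^2}\Big|\le CK^{-1/2}\Sigma_n.$$

Relabel the observations in increasing order of the $\tau_i$. The new sample is i.i.d. and independent of the $\tau_i$, and $Q([n])$ is unchanged. The set $\{i:\tau_i\in A\}$ becomes a set that differs from $I_n(A)$ in $o_P(n)$ indices. By Proposition 1, we may thus replace $\tilde Z_n(A)$ by $Z_n(A)$ with error $o_P(1)$.

Let $G_{n,K}$ be the sum in (6) with $Z_n$ in place of $Z$. We have shown that, for every $\epsilon>0$,
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P\big(|G_{n,K}-Q([n])/B_n^2|>\epsilon\big)=0.$$
Since the $G_{n,K}$ converge jointly with $Z_n$, the sums in (6) are Cauchy in probability, and the assertion about $Q([n])$ follows. The assertion about $s_n$ follows from (1). ∎

**Proposition 3.** *If the $U$-statistic is attracted, then $V>0$ a.s., and $\mathbb P(Y(1)=xV)=0$ for every real $x$.*

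***Proof of Proposition 3.*** A function $f$ on the finite subsets of $\mathbb N$ has a unique expansion $f(L)=\sum_{J\subset L}\hat f(J)$. We regard it as a multilinear polynomial in the indicators $\mathbf 1\{a\in L\}$.

Put $A_L=\bigcup_{a\in L}(a-1,a]$, $Z_L=Z(A_L)$, and
$$Q_L=\lim_{K\to\infty}\sum_D\big(Z(A_L)-Z(A_L\setminus D)\big)^2,$$
where $D$ runs over the grid cells of length $1/K$ in $A_L$. Set $Z_\emptyset=Q_\emptyset=0$. The set $I_n(A_L)$ indexes a sample of size $n|L|$. Hence Proposition 2 shows that the limit exists in probability, and that
$$(Z_L,Q_L)=_d\big(|L|^\beta Y(1),\ |L|^{2\beta}V^2\big),\qquad L\neq\emptyset.\tag{7}$$

Let $k$ be the largest integer such that $\mathbb P(\hat Z(J)\ne0)>0$ for $|J|=k$. Then $1\le k\le m$. The polynomial $L\mapsto Z(A_L/K)$ has the law of $L\mapsto K^{-\beta}Z_L$, so it too has degree at most $k$. Consequently, for a cell $D\subset(a-1,a]$, the difference $Z(A_L)-Z(A_L\setminus D)$ is $\mathbf 1\{a\in L\}$ times a polynomial of degree at most $k-1$. It follows that
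$$Q_L\text{ has degree at most }2k-1.\tag{8}$$

*Step 1: a zero–one law.* Let $f(L)$ be $Q_L$ or $Z_L^2-x^2Q_L$. By (7), $\pi=\mathbb P(f(L)=0)$ is the same for all nonempty $L$. We claim that $\pi=0$ unless $f$ a.s. vanishes identically.

Let $j\ge1$ be the largest size of a set $J$ with $\mathbb P(\hat f(J)\neq0)>0$. The coefficients of disjoint $j$-sets are i.i.d. So the maximal number $\nu_N$ of disjoint $j$-subsets of $[N]$ with nonzero coefficient tends to infinity a.s.

By the Razborov–Viola inequality (cf. [20, Theorem 1.3]), a multilinear polynomial of degree $j$ with $\nu$ disjoint nonzero monomials of degree $j$ vanishes on at most a fraction $C\nu^{-1/(j2^{j+1})}$ of the discrete cube. Taking expectations gives $(1-2^{-N})\pi\to0$, which proves the claim.

It remains to show that neither choice of $f$ vanishes identically.

*Step 2: the polynomial $Q_L$.* Suppose that $V=0$ a.s. Then $\tilde Q_n=Q(\{i\le n:\tau_i\le1/2\})/B_n^2$ is $o_P(1)$. By (3), $\mathbb E_\tau\tilde Q_n=o_P(1)$. The Poincaré inequality on the cube gives
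$$\operatorname{Var}_\tau\tilde Z_n((0,1/2])\le\tfrac12\mathbb E_\tau\tilde Q_n.$$
The variables $\tilde Z_n((0,1/2])$ and $\tilde Z_n((1/2,1])$ have the same conditional law, so their difference is $o_P(1)$. Thus the independent variables $Z((0,1/2])$ and $Z((1/2,1])$ coincide, and are therefore constant. This is impossible, since they have the law of $2^{-\beta}Y(1)$.

*Step 3: the polynomial $Z_L^2-x^2Q_L$.* By (8), its coefficient at a set $J$ of size $2k$ is
$$\sum_{J'\subset J,\ |J'|=k}\hat Z(J')\,\hat Z(J\setminus J').\tag{9}$$
Let $\rho=\mathbb P(\hat Z([k])\ne0)$. With probability at least $\rho/2$, at least a fraction $\rho/2$ of the $k$-subsets of $[N]$ have nonzero coefficient $\hat Z$.

By a theorem of Erdős [11], for large $N$ such a family contains all transversals of $k$ disjoint sets $P_1,\ldots,P_k$ of any prescribed size. Call $(|J'\cap P_i|)_{i\le k}$ the *type* of a set $J'\subset\bigcup P_i$. By the product Ramsey theorem [15], we can shrink the $P_i$ to size $2k$ so that, for $|J'|=k$, the sign of $\hat Z(J')$ in $\{-1,0,1\}$ depends only on the type.

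Let $t$ be the lexicographically largest type with nonzero sign, and take $J$ of type $2t$. In a nonzero term of (9) both factors must have type $t$, so the term is positive. Such terms exist, and hence (9) is positive. ∎

***Proof of Theorem 1.*** By Propositions 1–3, (a) implies (b), the joint weak convergence, the positivity of $V$, and the continuity of the distribution function $G$ of $Y(1)/V$.

Suppose also that $H>0$. We follow the usual subsampling argument [23, 25]. Since $b_n/b_l\to0$ and $V>0$, we have $(U_n-\theta)/s(I)=o_P(1)$ for each block $I$, with a law that does not depend on the block. The variables $(U(I)-\theta)/s(I)$ are i.i.d. copies of $T_l(1)$. Hence $\hat G_n\to G$ in probability, uniformly because $G$ is continuous. So $\hat G_n(T_n(1))$ and $\hat G_n(T_n(1)-)$ are asymptotically uniform on $(0,1)$, which gives the asserted coverage.

Now assume (b). The variables $\omega_{n,a}=|U(I_n((a-1,a]))-\theta|$, $a\geq1$, are i.i.d. Both $\omega_{n,1}$ and $s_n$ are positive with probability tending to one. By (b) the ratio $\omega_{n,2}/\omega_{n,1}$ is tight, and by symmetry so is its reciprocal. By independence, $\omega_{n,1}$ divided by its median is tight in $(0,\infty)$.

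Define $b_n$ and its empirical counterpart $\hat b_{n,K}$ by
$$\mathbb E\frac{\omega_{n,1}}{\omega_{n,1}+b_n}=\frac12,\qquad\frac1K\sum_{a=1}^K\frac{\omega_{n,a}}{\omega_{n,a}+\hat b_{n,K}}=\frac12.$$
Then $b_n$ is of the order of the median. So $\omega_{n,1}/b_n$ and $s_n/b_n$ are tight in $(0,\infty)$, and every $Y_n(A)$ is tight.

Replacing $b_n$ by $(1\pm\epsilon)b_n$ moves the expectation above by an amount bounded away from zero. Chebyshev's inequality therefore gives
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P(|\hat b_{n,K}/b_n-1|>\epsilon)=0.$$
The ratio $\hat b_{n,K}/s_n$ is a fixed continuous function of $(|T_n((a-1,a])|)_{a\le K}\in(0,\infty)^K$. For each $K$, the variables $(U(I_n(A))-\theta)/\hat b_{n,K}$ thus converge jointly. Letting $K\to\infty$, so do the $Y_n(A)$, and $Y(1)\ne0$ a.s.

Next, $\mathbb E((U_{n-1}-U_n)^2\mid\mathcal F_n)=s_n^2/(n-1)$. So $(U_{n-1}-\theta)/b_n\to_dY(1)$, which forces $b_{n-1}/b_n\to1$. The identity
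$$Y_n((0,t])=(b_{\lfloor nt\rfloor}/b_n)\,Y_{\lfloor nt\rfloor}((0,1])$$
now shows that $b_{\lfloor xt\rfloor}/b_{\lfloor x\rfloor}$ has a finite limit $\psi(t)$ as $x\to\infty$. Since $\psi(t)\psi(1/t)=1$, this limit is positive. Hence $b_n$ is regularly varying, and (F) holds.

Finally, if $Y(1)$ were a constant $y$, then $Z(A)=y|A|^\beta$, and (6) would give $V=0$. This contradicts the tightness of $s_n/b_n$ in $(0,\infty)$. ∎

We turn to Theorem 2, for which we need two tools. By o-minimality [9, 10], a definable function of one variable is eventually $C^1$ and monotone, and its derivative is definable. In particular, a positive definable $f$ lying between two powers of $x$ is regularly varying, because $xf'(x)/f(x)$ has a finite limit.

**Definition.** A function $\varphi:\mathbb R^N\to[0,\infty]$ is *nearly definable* if for each $0<\epsilon<1$ there is a definable $\psi:\mathbb R^N\to[0,\infty]$ with $(1-\epsilon)\psi\le\varphi\le(1+\epsilon)\psi$.

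Such functions are closed under sums and products. Those of one variable have a limit in $[0,\infty]$ at infinity. The following lemma is proved in the Appendix.

**Lemma 1.** *If $\varphi(x,y)$ is nearly definable, then so is $\int\varphi(x,y)\,dy$.*

Lemma 1 will give convergence of truncated moments. That is not enough by itself, since limits of higher-order statistics need not be determined by their moments. The second tool overcomes this by using moments along a resampling chain.

Let $\mathbb E_i$ integrate out the $i$-th variable, and put $\pi_k=\prod_{i\le k}(1-\mathbb E_i)$. A function $w$ of $k$ variables is *canonical* if $\pi_kw=w$. Consider the bounds
$$n^{k-|J|}\,\mathbb E(w^2\mid X_J)\le\Lambda\quad\text{a.s., for all }J\subset[k].\tag{10}$$
By Jensen's inequality they pass from $w$ to $\mathbb E_iw$, regarded as a function of $k$ variables. They therefore pass to $\pi_kw$, with $4^k\Lambda$ in place of $\Lambda$.

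For $0<\rho<1$, let $\mathbf X^{(1)}=(X_i)$. Obtain $\mathbf X^{(l+1)}$ from $\mathbf X^{(l)}$ by independently keeping each coordinate with probability $\rho^2$ and otherwise redrawing it from $F$.

**Proposition 4.** *Let*
$$\xi_n=\sum_{k=1}^m\ \sum_{J\subset[N_n],\,|J|=k}c_{n,J}\,f_{n,k}(X_J),$$
*where $N_n=O(n)$, the real numbers $c_{n,J}$ are uniformly bounded, and the $f_{n,k}$ are symmetric, canonical and satisfy (10) with a fixed $\Lambda$. Then each moment of $\xi_n$ is bounded in $n$. If*
$$\mathbb E\prod_{l=1}^\nu\xi_n(\mathbf X^{(l)})\tag{11}$$
*converges for all $\nu\ge1$ and $0<\rho<1$, then $\xi_n$ converges in distribution.*

***Proof of Proposition 4.*** On $L^2(F^{N_n})$ put $\Delta_J=\prod_{i\in J}(1-\mathbb E_i)$, $\mathbb E_J=\prod_{i\in J}\mathbb E_i$ and $\mathcal N=\sum_i(1-\mathbb E_i)$. The operator $\mathcal N$ multiplies the Hoeffding component of order $j$ by $j$. We first prove an analogue of the number operator estimates of quantum field theory (cf. [24, Section X.7]):
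$$|\langle u,\xi_nv\rangle|\le C\,\|(1+\mathcal N)^{m/2}u\|\,\|(1+\mathcal N)^{m/2}v\|.\tag{12}$$

Since $f_{n,k}$ is canonical, $\langle u,f_{n,k}(X_J)v\rangle$ is the sum, over partitions $J=J_0\cup J_1\cup J_2$, of
$$\big\langle\Delta_{J_0\cup J_1}\mathbb E_{J_2}u,\ f_{n,k}(X_J)\,\Delta_{J_0\cup J_2}\mathbb E_{J_1}v\big\rangle.$$
Apply the Cauchy–Schwarz inequality and (10) in the variables $X_{J_1\cup J_2}$, and then Cauchy–Schwarz in the others. This bounds the term in absolute value by
$$\Lambda^{1/2}\cdot n^{-|J_2|/2}\|\Delta_{J_0\cup J_1}u\|\cdot n^{-|J_1|/2}\|\Delta_{J_0\cup J_2}v\|.$$
Sum over $J_0,J_1,J_2$ of given sizes and use Cauchy–Schwarz once more. There are $O(n^j)$ sets of size $j$, and $\sum_{|J|=j}\|\Delta_Ju\|^2=\langle u,\binom{\mathcal N}{j}u\rangle$. This gives (12).

Multiplication by $\xi_n$ raises the Hoeffding order by at most $m$. Taking $u=\xi_n^{j}$ and $v=\xi_n^{j-1}$ in (12), we find by induction that $\|\xi_n^j\|$ is bounded in $n$ for every $j$.

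Let $P=\rho^{\mathcal N}=\prod_i(\rho+(1-\rho)\mathbb E_i)$, a Markov operator, and put $\mathcal T_n=P\xi_nP$. By (12) the self-adjoint operators $\mathcal T_n$ are bounded uniformly in $n$. Also, $\langle1,\mathcal T_n^\nu1\rangle$ equals (11). By polynomial approximation, $\langle1,(\mathcal T_n-z)^{-1}1\rangle$ converges for each non-real $z$.

Fix such a $z$, and let $u=(\xi_n-z)^{-1}$. This is a bounded Lipschitz function of $\xi_n$, and $\langle u,\mathcal Nu\rangle$ is a sum of expected one-coordinate variances. Therefore
$$\|Pu-u\|^2\le(1-\rho)\langle u,\mathcal Nu\rangle\le C(1-\rho)\langle\xi_n,\mathcal N\xi_n\rangle\le C(1-\rho),$$
with constants independent of $\rho$. As $Pu-u$ is bounded, $\|Pu-u\|_4\le C(1-\rho)^{1/4}$.

From $\xi_nu=1+zu$ we get
$$(\mathcal T_n-z)u-1=P\xi_n(Pu-u)+z(Pu-u).$$
Since $\|\xi_n\|_4\le C$, the right side has norm at most $C(1-\rho)^{1/4}$. Applying the resolvent, whose norm is at most $1/|\operatorname{Im}z|$, yields
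$$\sup_n\big|\mathbb E(\xi_n-z)^{-1}-\langle1,(\mathcal T_n-z)^{-1}1\rangle\big|\le C(1-\rho)^{1/4}.$$
Letting $\rho\uparrow1$, we see that the Stieltjes transforms of the tight sequence $\xi_n$ converge. ∎

***Proof of Theorem 2.*** Adding a constant, we may assume that $h\ge0$, so that $\theta>0$. By Lemma 1 each $g_k$ is nearly definable. Choose symmetric definable functions $\gamma_k$ with $\gamma_k/2\le g_k\le2\gamma_k$. Below, $k$ ranges over $r,\ldots,m$. By Jensen's inequality $\alpha_k\ge\alpha_m>1$, and we may assume that $1<p<\alpha_m$.

*Step 1: the scale.* As in Klass's approximation for sums [18], let $\phi(y)=\min(y,y^2)$, and put $M_k(x)=\mathbb E\phi(g_k/x)$. For $x\ge1$ and $1\le q\le2$,
$$cx^{-2}\le M_k(x)\le x^{-q}\,\mathbb Eg_k^q,\qquad\mathbb P(g_k>x)\le M_k(x).$$
By Lemma 1, $M_k$ is within a factor two of a definable function, which is then regularly varying. The displayed bounds identify its index as $-\alpha_k$.

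The function $\Psi(n,b)=\sum_kn^kM_k(n^kb)$ is nearly definable in the real variables $n,b>0$. In $b$ it decreases continuously from $\infty$ to $0$. Take a definable $\tilde\Psi$ within a factor two of it, and set $b=b(n)=\inf\{x>0:\tilde\Psi(n,x)\le1\}$. Then $b(n)$ is definable, and
$$\tfrac12\le\sum_kn^kM_k(n^kb)\le2.\tag{13}$$

For $a<r$,
$$n^kM_k(n^{k-a})=n^{\alpha_k(a-k(1-1/\alpha_k))+o(1)}.$$
Since $H\le r/2$, it follows that $b(n)=n^{-H+o(1)}$. Being definable, $b(n)$ is regularly varying with index $-H$. Also $n^rb\to\infty$, and the term $k=r$ of (13) gives $b\ge cn^{-r/2}$. We define $Y_n$ with this normalization.

*Step 2: truncation.* For $R\ge1$ let
$$\Omega_k=\big\{x:\gamma_{|J|}(x_J)\le Rn^{|J|}b\ \text{ for all }J\subset[k],\ |J|\ge r\big\},\qquad u_k=\frac{g_k\mathbf 1_{\Omega_k}}{n^kb}.$$
We have $\mathbb E(g_k\mid X_J)=g_{|J|}(X_J)$ and $\mathbb Eg_j\mathbf 1\{g_j>x\}\le xM_j(x)$. Potter's bound [4] gives $M_j(Rx)\le CR^{-p}M_j(x)$ for large $x$. With (13), we obtain
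$$b^{-1}\mathbb Eg_k\mathbf 1_{\Omega_k^c}\le\sum_{j=r}^k\binom kjb^{-1}\mathbb Eg_j\mathbf 1\{g_j>Rn^jb/2\}\le CR^{1-p},\tag{14}$$
uniformly in $R\ge1$ and large $n$.

The function $u_k$ satisfies (10). Indeed, $0\le u_k\le2R$, and there are three cases.

- If $|J|=j\ge r$, then $n^{k-j}\mathbb E(u_k\mid X_J)\le g_j\mathbf 1\{\gamma_j\le Rn^jb\}/(n^jb)\le2R$.
- If $|J|=1$ and $r=2$, then $n^{k-1}\mathbb E(u_k\mid X_J)\le\theta/(nb)\le C$.
- If $J=\emptyset$, then $n^k\mathbb Eu_k^2\le2Rn^kM_k(n^kb)\le4R$.

Hoeffding's decomposition reads
$$Y_n(A)=\sum_k\binom mk\binom{|I_n(A)|}{k}^{-1}\sum_{J\subset I_n(A),\,|J|=k}\pi_k(g_k/b)(X_J).$$
Define $Y_n^R(A)$ by replacing $g_k/b$ with $n^ku_k$. By (14) and orthogonality,
$$\mathbb E|Y_n(A)-Y_n^R(A)|\le CR^{1-p},\qquad\mathbb EY_n^R(A)^2\le CR.\tag{15}$$
Choosing $R=t^{1/p}$ gives $\mathbb P(|Y_n(A)|>2t)\le Ct^{1/p-2}$ for $t\geq 1$. Hence $Y_n(A)$ is bounded in $L^q$ for some $q>1$.

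*Step 3: convergence.* Fix $R$, and let $\xi_n$ be a fixed linear combination of finitely many $Y_n^R(A)$. It has the form required in Proposition 4, with $f_{n,k}=\pi_ku_k$. We show that (11) converges.

Expand the product. Group its terms by the orders $k_1,\ldots,k_\nu$, the pattern of coincidences among the indices, and the steps at which each of these indices is redrawn. The number of groups does not depend on $n$.

Consider a group with $v'$ distinct indices. Its coefficients, weighted by the probability of the redrawing pattern, add up to $(a+o(1))n^{v'}$ for some real $a$, since the sets $A$ are finite unions of intervals. All its terms have the same expectation
$$\mathbb E\prod_{l=1}^\nu f_{n,k_l}(X_{e_l}),\qquad e_1\cup\dots\cup e_\nu=[v],$$
where $v\ge v'$ counts the independent variables involved. By canonicity, this vanishes unless each element of $[v]$ lies in at least two of the $e_l$.

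After expanding the operators $\pi_k$, it suffices to show that, for such sets $e_l$,
$$n^v\,\mathbb E\prod_{l=1}^\nu w_l(X_{e_l})\tag{16}$$
has a finite limit. Here $w_l\geq0$ is $u_{k_l}$ with some variables integrated out. By Lemma 1, (16) is a nearly definable function of $n$, so it has a limit in $[0,\infty]$.

To bound (16), give each variable the measure $nF$. Call an element of $[v]$ *open after step $l$* if it lies both in $e_1\cup\dots\cup e_l$ and in $e_{l+1}\cup\dots\cup e_\nu$. Let $\Phi_l$ be the integral of $w_1\cdots w_l$ over those variables of $e_1\cup\dots\cup e_l$ that are not open. Then $\Phi_0=1$, and $\Phi_\nu$ is (16).

At step $l$, each element of $e_l$ is opened, is closed, or stays open. Apply Cauchy–Schwarz in the variables being closed, and (10) with $J$ the elements of $e_l$ that stay open. This gives $\|\Phi_l\|_2\le\Lambda^{1/2}\|\Phi_{l-1}\|_2$, so (16) is at most $\Lambda^{\nu/2}$.

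By Proposition 4, $\xi_n$ converges in distribution. Letting $R\to\infty$ in (15) and using the Cramér–Wold device, we obtain (F).

*Step 4: non-degeneracy.* By (13) and (14) we can fix $R$ so that $\sum_kn^k\mathbb Eu_k^2\ge1/4$ for large $n$. Put $\zeta_n=\sum_k\sum_{J\subset[n],\,|J|=k}\pi_ku_k(X_J)$. Then
$$\mathbb E\,Y_n((0,1])\,\zeta_n=\sum_k\binom mk b^{-1}\mathbb E(u_k\,\pi_kg_k),\qquad\pi_kg_k=\sum_{J\subset[k]}(-1)^{k-|J|}g_{|J|}(x_J).$$
In $b^{-1}\mathbb E(u_k\pi_kg_k)$, the term $J=[k]$ contributes $n^k\mathbb Eu_k^2$. A term with $r\le|J|=j<k$ contributes, in absolute value, at most
$$n^{-k}b^{-2}\,\mathbb Eg_j^2\mathbf 1\{g_j\le2Rn^jb\}\le4Rn^{j-k}\to0.$$
A term with $|J|<r$ contributes at most $\theta^2n^{-k}b^{-2}=O(n^{r-k})$, which vanishes if $k>r$.

For $k=r$ we have $\pi_rg_r=g_r-\theta$, and $\mathbb Eg_r^2\mathbf 1_{\Omega_r}\to\mathbb Eg_r^2\in(\theta^2,\infty]$. So $b^{-1}\mathbb E(u_r\pi_rg_r)\ge cn^r\mathbb Eu_r^2$ for large $n$. Altogether,
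$$\liminf_{n\to\infty}\mathbb E\,Y_n((0,1])\,\zeta_n>0.$$

All moments of $\zeta_n$ are bounded, by Proposition 4, and $Y_n((0,1])$ is bounded in $L^q$. Hence $Y_n((0,1])$ cannot tend to zero in probability. By uniform integrability $\mathbb EY(1)=0$, so $Y(1)$ is not constant.

Finally, $\mathbb E|U_n-\theta|/b(n)\to\mathbb E|Y(1)|\in(0,\infty)$. We may therefore normalize by $\mathbb E|U_n-\theta|$. ∎

***Proof of the Main Theorem and Corollary 1.*** Everything follows from Theorems 1 and 2, except convergence on the whole of $[0,1]$ when $H<1$. Apply the maximal inequality for the reverse martingale $U_N-\theta$ on each range $m2^j\le N<m2^{j+1}$. Since $Nb_N$ is regularly varying with positive index,
$$\limsup_{n\to\infty}\mathbb P\Big(\max_{m\le N\le\delta n}N|U_N-\theta|>\epsilon nb_n\Big)\le\limsup_{n\to\infty}\sum_{m2^j\le\delta n}\frac{m2^{j+1}b_{m2^j}}{\epsilon nb_n}\le\frac{C\delta^{1-H}}{\epsilon}.$$
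Letting $\delta\downarrow0$ completes the proof. ∎

**Example.** Let the $X_i$ be standard normal in $\mathbb R^d$, and let $h(x,y)=|x-y|^{-a}$ with $a>0$. The parameter $\theta$ is finite exactly when $a<d$. Theorem A requires $a<3d/5$, whereas the Main Theorem and Corollary 1 apply for all $a<d$. Here $g_1$ is bounded and non-constant, so $H=\min(1/2,\,2(1-a/d))$.

For the uniform law on the $d$-dimensional sphere, written in stereographic coordinates, the same kernel has rank two. Then $H=\min(1,\,2(1-a/d))$.

For uniform observations on $(0,1)$ and $h(x,y)=(x+y)^{-a}$ with $3/2<a<2$, we have $\alpha_1=1/(a-1)$ and $\alpha_2=2/a$. Both orders attain the minimum $H=2-a$.

For standard normal points in the plane, let $h$ be the area of the triangle they span, raised to the power $-a$, with $0<a<1$. Then $\alpha_1=\alpha_2=2$ and $H=\min(1/2,\,3(1-a))$. For $a>5/6$ the rate is set by the third-order term.

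The same confidence interval is asymptotically exact in all these cases.

## Appendix: Proof of Lemma 1

The argument is Rosenlicht's asymptotic integration in Hardy fields of finite rank [26], made uniform in parameters by compactness. We use the following facts from van den Dries, Macintyre and Marker [10, Sections 3–5].

1. The structure $\mathbb R_{\rm an,exp}$ is o-minimal. Every definable function is piecewise a composition of $\exp$, $\log$ and functions definable in the reduct $\mathbb R_{\rm an}$.
2. Adjoining one element to a model of the theory of $\mathbb R_{\rm an}$, and taking the definable closure, enlarges the value group of its natural valuation by at most one dimension over $\mathbb Q$.

By Tonelli's theorem and approximation, it suffices to integrate a definable $f(x,y)\ge0$ in one real variable $y$. We may take $f$ finite, since the set of $x$ for which $f(x,\cdot)=\infty$ on an interval is definable. Fix $\epsilon>0$.

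*Claim. There are finitely many definable functions $\Phi_i(x,y)$ such that, for every $x$ and all but finitely many $y$ with $f(x,y)>0$, some $i$ satisfies*
$$|\partial_y\Phi_i(x,y)/f(x,y)-1|<\epsilon.$$

The Claim implies the lemma. By cell decomposition, each line splits into a bounded number of points and intervals, with endpoints definable in $x$. On each interval either $f=0$ or a single $\Phi_i$ works. The sum of the increments of these $\Phi_i$, possibly infinite, is definable in $x$. It lies between $(1-\epsilon)\int f\,dy$ and $(1+\epsilon)\int f\,dy$.

Suppose that the Claim fails. By compactness, an elementary extension contains $x,y$ with the following properties, where $\mathcal M$ is the definable closure of $\mathbb R$ and $x$: $y\notin\mathcal M$, $f=f(x,y)>0$, and no $\mathcal M$-definable function $\Phi$ satisfies $|\Phi'(y)/f-1|<\epsilon$.

By o-minimality, an $\mathcal M$-definable property that holds at $y$ holds on an interval around $y$ containing points of $\mathcal M$. Thus $g(y)\mapsto g'(y)$ is a well-defined derivation on the field of values at $y$ of $\mathcal M$-definable functions.

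Write $g^\dagger=g'/g$. Write $u\preceq v$ if $u/v$ is bounded by a real number, $u\prec v$ if it is infinitesimal, and $u\asymp v$ if $u\preceq v\preceq u$. Call $t\ne0$ *new* if there is no $c\in\mathcal M$ with $t\asymp c$. A new $t$ has $t'\neq0$. If $t\neq 0$ is not new, then $t/c-1$ is infinitesimal for some $c\in\mathcal M$, because $\mathcal M\supset\mathbb R$.

We first show that
$$t\text{ new and }w\preceq1\quad\Longrightarrow\quad w'\prec t^\dagger.\tag{17}$$
Otherwise there are positive reals $C,\delta$ such that $|w|\le C$ and $|w'|\ge\delta|t^\dagger|>0$ on an interval containing $y$ and some $y_0\in\mathcal M$. By Cauchy's mean value theorem, $\log|t|$ varies there by at most $2C/\delta$. Then $t(y)\asymp t(y_0)\in\mathcal M$, a contradiction.

By fact 1, $f$ is reached through a finite sequence $t_1=y,\ldots,t_N=f$. Each term is obtained from earlier ones and elements of $\mathcal M$ by $\exp$, $\log$ or an $\mathbb R_{\rm an}$-definable function. Let $\mathcal L$ be the $\mathbb R_{\rm an}$-definable closure of $\mathcal M\cup\{t_1,\ldots,t_N\}$. By $C^1$ cell decomposition and the chain rule, each $t_i'$ lies in $\mathcal L$, and hence $\mathcal L$ is closed under the derivation.

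There cannot be new elements $v_0,\ldots,v_N\in\mathcal L$ with $v_0^\dagger\prec\dots\prec v_N^\dagger$. Indeed, fact 2 would give integers $n_i$, not all zero, with $\prod v_i^{n_i}=cw$, where $c\in\mathcal M$ and $w\asymp1$. By (17), $\sum n_iv_i^\dagger=w'/w\prec v_0^\dagger$. But this sum has the order of its last nonzero term.

If $f$ is not new, then $\Phi=cy$ with a suitable $c\in\mathcal M$ contradicts the choice of $y$. Otherwise, by the preceding paragraph, we can choose a new $t\in\mathcal L$ with $t^\dagger$ minimal for $\preceq$. Put $g=f/t^\dagger\in\mathcal L$.

If $g$ is not new, then $\Phi=c\log|t|$ gives the contradiction. If $g$ is new, then $w=t^\dagger/g^\dagger\preceq1$ by minimality, and $\Phi=gw$ satisfies
$$\Phi'=gt^\dagger+gw'=f\,(1+w'/t^\dagger).$$
By (17) the last ratio is infinitesimal, which is again a contradiction. This proves the Claim and the lemma. ∎
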